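# Linear Contextual Bandits with Two Probes: Optimal Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with probes may inspect a few actions in each round and take the best of them, while its benchmark takes the action with the highest mean. Bhaskara, Gollapudi, Im, Kollias and Munagala (ITCS 2023) asked whether probes reduce regret in linear contextual bandits. We answer the question for both of their feedback models. When the probed values are observed, a second probe lowers the minimax regret from $\tilde\Theta(d\sqrt T)$ to $\Theta(d^2\log(1+T/d^2))$. The upper bound allows adaptively chosen action sets of any finite size and arbitrarily correlated bounded rewards. It is attained by a deterministic algorithm that needs neither the horizon nor a confidence set. The lower bound holds for every fixed number of probes. When only the winning action and its reward are observed, two probes still incur $\Omega(d\sqrt T)$ regret. If the noise is uncorrelated across actions, however, this weaker feedback admits regret $O(d^2\log^3T)$.

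## 1 Introduction

A decision system can often check a few options before committing to one. A router can query the delay on two paths, and a recommender can send two candidates to an expensive predictor. Bhaskara et al. (2023) model this by letting a bandit learner probe $k$ arms and collect the largest of their rewards. In their AllProbe model the learner sees every probed value. In their BestProbe model it sees only the winner and the winner's reward. For $n$ independent arms, they obtain regret $O(n^2\log T)$ with two probes in BestProbe and $O(n^2)$ with three probes in AllProbe.

The finite-armed problem is now well understood. Guan (2026) shows that two probes give regret $\Theta(\min\{T,n\})$ for independent arms, and attains the same rate on arbitrary fixed reward arrays from same-round contrasts. Guan also shows that weaker feedback can bring back $\sqrt T$ regret. Di Gregorio et al. (2026) treat online convex optimization with full feedback and a limited supply of noisy probes. These works share one principle: the surplus from taking a maximum can pay for the variance or stability cost of learning.

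Bhaskara et al. (2023, Section 7) also ask whether multiple probes help in the *linear contextual* bandit problem, where each round brings a new decision set and rewards are linear combinations of a few latent variables. To our knowledge this question has remained open. The results above do not answer it, because the decision sets change and may be exponentially large in the dimension $d$. The available guarantee is therefore the one that ignores probes, $\tilde O(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

Our starting point is an idea that Deb, Ghavamzadeh and Banerjee (2026) use to keep dueling bandits safe. When a pair is scored by its better member, one member can secure the score while the other is chosen for information. The analysis then needs only differences between the two. They apply this to a trusted baseline. We apply it to the learner's own greedy action, which we call the *anchor*. The new difficulty is that a poor partner, although harmless to the reward, feeds noise to the estimator and earns no surplus to pay for it. We handle this by discounting each partner by its estimated gap, both when selecting it and when weighting its observation.

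Our contributions are as follows.

1. **Observed values.** We give an algorithm with two probes and regret at most $79d^2\log(1+T/d^2)$ at every horizon (Theorem 3.1).
2. **A matching lower bound.** For each fixed number of probes, this rate cannot be improved by more than a constant (Theorem 3.2). If rewards come from *identically distributed* latent vectors, our lower bound is $\Omega(\min\{T,d^2\})$, and we do not determine whether that subclass needs the logarithm.
3. **Limits of winner-only feedback.** With two probes the regret remains $\Omega(d\sqrt T)$. It is $\Omega(\sqrt T)$ even when the latent variables are mutually independent (Theorem 4.1).
4. **Winner-only feedback with bounded correlation.** If the noise correlation between actions is at most $\rho<1$, regret $O(d^2\log^3T/(1-\rho))$ is achievable (Theorem 4.2).

## 2 Problem Formulation

At round $t$ the learner is shown a finite nonempty set $\mathcal A_t\subset\mathbb R^d$, which may depend on the past. The environment draws hidden rewards $r_t:\mathcal A_t\to[0,1]$. The learner probes a nonempty set $\mathcal P_t\subseteq\mathcal A_t$ of at most $k$ actions and earns $\max_{x\in\mathcal P_t}r_t(x)$. We write $\mathbb E_t$ for expectation given the earlier rounds and $\mathcal A_t$. Given this information, the learner's fresh randomness is independent of $r_t$. Logarithms are natural, and $\|z\|_V^2=z^\top Vz$.

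**Assumption 1 (Linear means).** There is an unknown $\theta$ with $\|\theta\|_2\le1$ such that $\mathbb E_t\,r_t(x)=\langle\theta,x\rangle$ for all $x\in\mathcal A_t$. Every action has $\|x\|_2\le1$.

**Definition 2.1 (Feedback).** In *AllProbe*, the learner observes $r_t(x)$ for each $x\in\mathcal P_t$. In *BestProbe*, it observes a maximizer of $r_t$ over $\mathcal P_t$ and that action's reward. Ties are broken by a fixed rule.

**Definition 2.2 (Latent instances).** An instance is *latent* if $r_t(x)=\langle\theta_t,x\rangle$ for independent random vectors $\theta_t$ with mean $\theta$. It is *i.i.d. latent* if these vectors share one law.

I.i.d. latent instances formalize the description of Bhaskara et al., in which stochastic arms serve as latent variables. Assumption 1 is the usual, broader model with bounded martingale noise.

**Regret.** Let $x_t^\star$ maximize $\langle\theta,x\rangle$ over $\mathcal A_t$. The regret is

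$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\langle\theta,x_t^\star\rangle-\max_{x\in\mathcal P_t}r_t(x)\Big).$$

Individual rounds can contribute negatively. The next lemma quantifies this and is an elementary relative of the reverse prophet inequalities of Bhaskara et al.

**Lemma 2.1 (Surplus and variance).** For $x,y\in\mathcal A_t$, let $D=r_t(y)-r_t(x)$ and $G=\mathbb E_t\max\{D,0\}$. Then

$$\mathbb E_t\max\{r_t(x),r_t(y)\}=\langle\theta,x\rangle+G,\qquad \operatorname{Var}_t(D)\le\mathbb E_t|D|=2G+\langle\theta,x-y\rangle .$$

*Proof.* The first identity is immediate. For the second statement, use $D^2\le|D|=2\max\{D,0\}-D$. ∎

## 3 Observed Values: An Anchor with an Informative Partner

Lemma 2.1 splits the variance of a comparison into two parts. The learner earns the first as surplus. The second is the partner's gap to the anchor, which the algorithm must control.

**Estimator.** The learner keeps an estimate $\hat\theta$ and a matrix $V\succ0$. Given a vector $z\ne0$, a label $D$ and a scale $s>0$, define

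$$V^+=V+\frac{zz^\top}{s},\qquad \hat\theta^+=\hat\theta+\frac{D-\langle\hat\theta,z\rangle}{s}\,(V^+)^{-1}z. \tag{1}$$

**Lemma 3.1 (Width-normalised update).** Let $w=\|z\|_{V^{-1}}$ and $\xi=D-\langle\theta,z\rangle$. If $s\ge w$, then

1. $\|\hat\theta^+-\theta\|_{V^+}\le\big\|V^{1/2}(\hat\theta-\theta)+(\xi/s)V^{-1/2}z\big\|_2$;
2. $\det V^+=(1+w^2/s)\det V$;
3. $\operatorname{tr}\,(V^+)^{1/2}\le\operatorname{tr}V^{1/2}+\|z\|_2/2$.

**Informative partner.** Fix $\beta=8d$. The anchor $x_t$ maximizes $\langle\hat\theta_t,x\rangle$ over $\mathcal A_t$. For each other action $y$, define its width, estimated gap, scale and information by

$$
\begin{aligned}
w_t(y)&=\|y-x_t\|_{V_t^{-1}}, & g_t(y)&=\langle\hat\theta_t,x_t-y\rangle\ge0,\\
s_t(y)&=w_t(y)+w_t(y)^2+g_t(y)/\beta,\qquad & \iota_t(y)&=w_t(y)^2/s_t(y)\in(0,1).
\end{aligned}\tag{2}
$$

The partner $y_t$ maximizes $\iota_t(y)$, and we write $\iota_t=\iota_t(y_t)$. No action is ever eliminated.

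> **Algorithm 1: Anchor with Informative Partner**
>
> Initialise $\hat\theta_1=0$ and $V_1=d^2I$. For $t=1,2,\dots$:
>
> 1. Observe $\mathcal A_t$. If it has one element, probe it, keep the state, and go to the next round.
> 2. Compute the anchor $x_t$ and the partner $y_t$ from (2).
> 3. Probe $\{x_t,y_t\}$ and observe $D_t=r_t(y_t)-r_t(x_t)$.
> 4. Apply (1) with $z=y_t-x_t$, $D=D_t$ and $s=s_t(y_t)$.
> 5. Set $\hat\theta_{t+1}=\hat\theta^+$ and $V_{t+1}=\big(1-\frac{\iota_t}{4d}\big)V^+$.

A round takes $O(d^2|\mathcal A_t|)$ arithmetic operations. For the analysis, let

$$e_t=\|\hat\theta_t-\theta\|_{V_t},\qquad \Delta_t=\langle\theta,x_t^\star-x_t\rangle,\qquad G_t=\mathbb E_t\max\{D_t,0\}.$$

On rounds with one action, set $\iota_t=G_t=0$. The conditional regret of round $t$ is $\Delta_t-G_t$.

**Regret certificate.** The partner's information bounds the anchor's gap for every value of the estimation error. This takes the place of a confidence event.

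**Lemma 3.2 (Anchor certificate).** On every round, $\displaystyle \Delta_t\le(1+8d)\,\iota_t+\frac{\iota_te_t^2}{16d}$.

**Forgetting.** Step 5 shrinks $V^+$ in proportion to the information just gained. The shrinkage is large enough to cancel the last term in Lemma 3.2, and small enough that the determinant still grows.

**Lemma 3.3 (Error drift).** On every round, $\displaystyle \mathbb E_t\,e_{t+1}^2\le e_t^2-\frac{\iota_te_t^2}{8d}+2G_t+8d\,\iota_t$.

**Lemma 3.4 (Total information).** On every trajectory, $\sum_{t\le T}\iota_t\le6d\log(1+T/d^2)$.

**Main result.** The four lemmas are proved in Appendix A.1. They give the following bound.

**Theorem 3.1 (Logarithmic regret).** Under Assumption 1 and AllProbe feedback, Algorithm 1 satisfies, for every $T\ge1$,

$$\mathrm{Reg}(T)\le79\,d^2\log(1+T/d^2).$$

*Proof.*

(a) **One round.** Adding Lemma 3.2 to half of Lemma 3.3 gives

$$\Delta_t-G_t\le\tfrac12e_t^2-\tfrac12\mathbb E_t\,e_{t+1}^2+13d\,\iota_t .$$

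(b) **Summation.** Lemma 3.1 gives $e_{t+1}\le e_t+2$, so all terms are integrable. Since $e_1\le d$, telescoping and Lemma 3.4 yield

$$\mathrm{Reg}(T)\le\tfrac12d^2+78d^2\log(1+T/d^2). \tag{3}$$

(c) **The constant term.** If $T\ge d^2$, the logarithm exceeds $1/2$ and (3) proves the claim. Otherwise $\mathrm{Reg}(T)\le T\le2d^2\log(1+T/d^2)$. ∎

**Theorem 3.2 (Matching lower bound).** Let $k\ge2$, $d>10k$ and $c_k=2^{-k-3}(10k)^{-6}$. For every $T\ge1$ and every AllProbe learner with $k$ probes, some instance satisfying Assumption 1 has

$$\mathrm{Reg}(T)\ge c_k\,d^2\log(1+T/d^2).$$

Its action sets are fixed in advance. It can be chosen to be latent, or alternatively to have independent rewards across actions. Some i.i.d. latent instance has $\mathrm{Reg}(T)\ge c_k\min\{T,d^2\}$.

*Proof sketch.* The parameter encodes one hidden word at each of a geometric sequence of scales $\epsilon_j$. In phase $j$, an extra feature cancels the coarser words, and rewards are rare unit spikes. The $k$ probes together earn at most $\epsilon_j/2$ in expectation, while the best action earns at least $\epsilon_j$. The word stays hidden for order $d^2/\epsilon_j$ rounds, so each phase costs order $d^2$. Appendix A.2 gives the proof. ∎

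**Remark 1 (Only differences are used).** The upper bound needs only $|r_t(y)-r_t(x)|\le1$ and $\mathbb E_t[r_t(y)-r_t(x)]=\langle\theta,y-x\rangle$. It therefore survives an arbitrary common shift of each round's rewards. For general bounds $\|\theta\|_2\le S$ and $\|x\|_2\le L$, start from $V_1=(d/S)^2I$. The same proof gives (3) with $LST$ in place of $T$.

**Remark 2 (Origins of the ingredients).** Thune and Seldin (2018) learn from the difference between a played arm and one extra observation. Inverse-width regression weights appear in He et al. (2022) and, in layered form, in Zhao et al. (2023). Similar self-normalised updates and trace potentials have been used in online inverse linear optimization. The ratio in (2) is in the spirit of information-directed sampling (Russo and Van Roy, 2014; Kirschner and Krause, 2018). Discounted least squares is standard in nonstationary bandits (Russac et al., 2019). Our contribution is to tie selection, weighting and discounting to the single quantity $\iota_t$, so that Lemmas 3.2 and 3.3 cancel.

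**Remark 3 (Why not a variance-aware confidence set).** Zhao et al. (2023) and Di et al. (2024) prove bounds of the form $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$, where $\sigma_t^2$ is the noise variance in round $t$. Balancing such a bound against the surplus suggests regret $d^2$ times several logarithms. Section 4 follows a route of that kind. Avoiding confidence sets is what lets Theorem 3.1 match the lower bound.

## 4 Winner-Only Feedback

In BestProbe the learner cannot form $D_t$. Noise shared by the two probes then obscures the observation and produces no surplus. Related obstructions for finitely many arms appear in Guan (2026) and, for best-action queries, in Bacchiocchi et al. (2026). In the linear problem the obstruction restores the full single-probe rate, up to logarithms.

**Theorem 4.1 (Winner-only probes do not help in general).** Let $d\ge17$, and fix a BestProbe learner with two probes.

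1. For every $T\ge d^2$, some i.i.d. latent instance has $\mathrm{Reg}(T)\ge d\sqrt T/40960$.
2. For every $T\ge1$, some i.i.d. latent instance with mutually independent latent coordinates has $\mathrm{Reg}(T)\ge\sqrt T/(128\pi)$.

Both instances satisfy Assumption 1, use a fixed action set, and almost surely have no ties.

The proof is in Appendix B.1. A single-probe learner is a special case, so Theorems 3.1 and 4.1 separate one probe from two within the latent model itself. We next exclude perfectly shared noise.

**Assumption 2 (Bounded correlation).** There is a known $\rho\in[0,1)$ such that, for all distinct $x,y\in\mathcal A_t$,

$$\operatorname{Cov}_t(r_t(x),r_t(y))\le\rho\sqrt{\operatorname{Var}_t r_t(x)\,\operatorname{Var}_t r_t(y)}.$$

**Separating learning from earning.** Algorithm 2 learns from a single probe and earns surplus from a pair, choosing between them with a fair coin. A single probe has no anchor to protect it. We therefore restrict it to plausibly optimal actions, as in the promising sets of Saha (2021) and Deb et al. (2026). Set

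$$\Gamma=3d\log(1+T),\qquad \lambda=\frac{1-\rho}{64\Gamma},\qquad \beta_1=\frac{2\log(4T)}{\lambda}.$$

> **Algorithm 2: Solo or Pair**
>
> Initialise $\hat\theta_1=0$ and $V_1=I$. The state $(\hat\theta_t,V_t,\beta_t)$ changes only in step 4. For $t=1,\dots,T$:
>
> 1. Let $\mathcal C_t$ contain each $x\in\mathcal A_t$ with $\langle\hat\theta_t,x\rangle+\beta_t\|x\|_{V_t^{-1}}\ge\max_{y\in\mathcal A_t}\big(\langle\hat\theta_t,y\rangle-\beta_t\|y\|_{V_t^{-1}}\big)$. If it has one element, probe it and go to the next round.
> 2. Let $y_t$ maximize $\|y\|_{V_t^{-1}}$ over $\mathcal C_t$, with value $w_t>0$. Let $x_t$ be another element of $\mathcal C_t$, chosen by a fixed rule. Toss a fair coin.
> 3. *Pair (tails).* Probe $\{x_t,y_t\}$.
> 4. *Solo (heads).* Probe $\{y_t\}$. Obtain $\hat\theta_{t+1},V_{t+1}$ from (1) with $z=y_t$, $D=r_t(y_t)$ and $s=w_t$. Let $R_t$ be $r_t(y_t)$ minus the projection of $\langle\hat\theta_t,y_t\rangle$ onto $[0,1]$. Set $\beta_{t+1}=\beta_t+2\lambda R_t^2$.

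The set $\mathcal C_t$ always contains a greedy action, so the algorithm is well defined.

**Theorem 4.2 (Polylogarithmic regret).** Under Assumptions 1 and 2 and BestProbe feedback, Algorithm 2 satisfies

$$\mathrm{Reg}(T)\le3+\frac{2048\,\Gamma^2\log(4T)}{1-\rho}=O\!\Big(\frac{d^2\log^3(4T)}{1-\rho}\Big).$$

*Proof sketch.* The radius $\beta_t$ bounds the estimation error with high probability and grows with the accumulated variance. Pair rounds earn surplus proportional to the same variance, and $\lambda$ is chosen so that the two terms cancel. Appendix B.2 gives the proof. ∎

For uncorrelated noise and $d>20$, the independent-reward case of Theorem 3.2 shows that this is optimal up to logarithmic factors once $T\ge d^2$.

## 5 Conclusion

Whether probes help in linear contextual bandits depends on what they reveal. Two observed values give minimax regret $\Theta(d^2\log(1+T/d^2))$, and any fixed number of further probes affects only the constant. Two winner-only probes leave the regret at $\tilde\Theta(d\sqrt T)$ in general, but give polylogarithmic regret when correlations are bounded away from one.

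Three questions remain. The logarithm in Theorem 3.2 uses a noise law that changes between phases, so i.i.d. latent instances might admit regret independent of the horizon. We have not optimized the dependence on a growing number of probes. Finally, Theorem 4.2 is two logarithmic factors above the lower bound.

## Appendix A. Proofs for Section 3

### A.1 The upper bound

**Proof of Lemma 3.1.** From (1), $V^+\hat\theta^+=V\hat\theta+zD/s$. Subtracting $V^+\theta$ gives

$$V^+(\hat\theta^+-\theta)=V(\hat\theta-\theta)+z\xi/s.$$

Take the $(V^+)^{-1}$ norm and use $(V^+)^{-1}\preceq V^{-1}$ to obtain part 1. Part 2 is the matrix determinant lemma.

For part 3, the map $V\mapsto\operatorname{tr}V^{1/2}$ is concave on positive definite matrices, with gradient $\frac12V^{-1/2}$. Its increase is therefore at most

$$\frac{z^\top V^{-1/2}z}{2s}\le\frac{\|z\|_2\,w}{2s}\le\frac{\|z\|_2}{2}.\qquad∎$$

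**Proof of Lemma 3.2.** Assume $x_t^\star\ne x_t$, since otherwise $\Delta_t=0$. Let $w,g,s$ be the quantities (2) at $y=x_t^\star$. By Cauchy–Schwarz,

$$\Delta_t+g=\langle\theta-\hat\theta_t,x_t^\star-x_t\rangle\le e_tw.$$

Both summands on the left are nonnegative. Hence $\Delta_t\le e_tw$ and $\Delta_tg\le e_t^2w^2/4$. Also $\Delta_t\le1$, so

$$\Delta_ts=\Delta_tw+\Delta_tw^2+\frac{\Delta_tg}{\beta}\le w^2\Big(e_t+1+\frac{e_t^2}{4\beta}\Big).$$

Divide by $s$. The choice of partner gives $w^2/s\le\iota_t$, and $e_t\le\beta+e_t^2/(4\beta)$. Thus $\Delta_t\le\iota_t\big(1+\beta+e_t^2/(2\beta)\big)$. Substitute $\beta=8d$. ∎

**Proof of Lemma 3.3.** Rounds with one action are trivial. Otherwise, let $w,g,s$ be the quantities (2) at $y=y_t$. They are determined before $r_t$ is drawn.

The noise $\xi=D_t-\langle\theta,y_t-x_t\rangle$ has conditional mean zero. Squaring part 1 of Lemma 3.1 and applying step 5 therefore gives

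$$\mathbb E_t\,e_{t+1}^2\le\Big(1-\frac{\iota_t}{4d}\Big)e_t^2+\frac{w^2}{s^2}\operatorname{Var}_t(D_t).$$

Lemma 2.1 and Cauchy–Schwarz give $\operatorname{Var}_t(D_t)\le2G_t+g+e_tw$. By the definition of $s$, we have $w\le s$ and $g+e_tw\le s\max\{\beta,e_t\}$. Hence

$$\frac{w^2}{s^2}\operatorname{Var}_t(D_t)\le2G_t+\iota_t\max\{\beta,e_t\}\le2G_t+\iota_t\Big(8d+\frac{e_t^2}{32d}\Big).$$

The claim follows from $\frac1{4d}-\frac1{32d}\ge\frac1{8d}$. ∎

**Proof of Lemma 3.4.** We use $\log(1+u)\ge u\log2$ on $[0,1]$ and $\log(1-u)\ge-4u/3$ on $[0,1/4]$. By part 2 of Lemma 3.1,

$$\log\frac{\det V_{t+1}}{\det V_t}=\log(1+\iota_t)+d\log\Big(1-\frac{\iota_t}{4d}\Big)\ge\Big(\log2-\frac13\Big)\iota_t\ge\frac{\iota_t}{3}.$$

Since $\|y_t-x_t\|_2\le2$ and step 5 only shrinks the matrix, part 3 gives $\operatorname{tr}V_{T+1}^{1/2}\le d^2+T$. The arithmetic–geometric mean inequality then yields $\det V_{T+1}\le(d+T/d)^{2d}$. As $\det V_1=d^{2d}$,

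$$\sum_{t\le T}\iota_t\le3\log\frac{\det V_{T+1}}{\det V_1}\le6d\log(1+T/d^2).\qquad∎$$

### A.2 The lower bound

For words $u,v\in[q]^m$, let $h(u,v)$ be the fraction of positions at which they agree. Let $\mathbf 1_{b,a}$, for $(b,a)\in[m]\times[q]$, be the standard basis of $\mathbb R^{mq}$. Put $\varphi(u)=m^{-1/2}\sum_b\mathbf 1_{b,u_b}$, so that $\langle\varphi(u),\varphi(v)\rangle=h(u,v)$. Vectors are padded with zeros to dimension $d$. Transcripts include the learner's random seed.

All our lower bounds use the following form of Assouad's method.

**Lemma A.1 (Hidden words).** Let $\omega$ be uniform on $[q]^m$, and let $P_\omega$ be the law of the transcript given $\omega$. For each $b$, let $P_\omega^b$ be a law that does not depend on $\omega_b$. Suppose the average of $\mathrm{TV}(P_\omega,P_\omega^b)$ over $\omega$ and $b$ is at most $1/q$. Then every word $u$ computed from the transcript satisfies $\mathbb E\,h(u,\omega)\le2/q$.

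*Proof.* We have $P_\omega(u_b=\omega_b)\le P^b_\omega(u_b=\omega_b)+\mathrm{TV}(P_\omega,P^b_\omega)$. The first term on the right averages to $1/q$ over $\omega_b$. Now average over the other positions and over $b$. ∎

**Proof of Theorem 3.2.** Li et al. (2019) use a multi-stage construction to gain a logarithmic factor for ordinary linear bandits. Ours must also keep the probing surplus small.

*The instance.* Set $q=10k$, $m=\lfloor(d-1)/q\rfloor\ge d/(2q)$ and $\gamma=2^{-k}q^{-3}$. Phase $j\ge1$ has scale $\epsilon_j=\gamma q^{1-j}$ and length $T_j=m^2q^{j-1}$. Draw independent uniform words $\omega^1,\omega^2,\dots$, one for each phase that starts by time $T$. Sums involving words range over these phases.

In phase $j$, offer one action $x_j(u)$ for each $u\in[q]^m$, where

$$x_j(u)=\Big(\tfrac12\varphi(u),\;2\epsilon_{j+1}-2\sum_{i<j}\epsilon_ih(u,\omega^i)\Big),\qquad \theta=\Big(2\sum_i\epsilon_i\varphi(\omega^i),\;\tfrac12\Big).$$

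Since $\sum_i\epsilon_i\le2\gamma$, these vectors have norm at most one. The mean of action $u$ is

$$\mu_j(u)=\epsilon_{j+1}+\sum_{i\ge j}\epsilon_ih(u,\omega^i)=\sum_bp_j(b,u_b),$$

where

$$p_j(b,a)=\frac1m\Big(\epsilon_{j+1}+\sum_{i\ge j}\epsilon_i\,\mathbb I\{\omega^i_b=a\}\Big).$$

The numbers $p_j(b,a)$ sum to at most $3\epsilon_j\le1/2$. Rewards are independent across rounds and follow one of two laws.

- **Latent rewards.** Draw a cell $(b,a)$ with probability $p_j(b,a)$, and no cell with the remaining probability. Action $u$ receives $\mathbb I\{u_b=a\}$, or zero if no cell is drawn. To see that this is latent, let $\zeta=2\sqrt m\,\mathbf 1_{b,a}$, or $\zeta=0$ if no cell is drawn, and take $\theta_t=\theta+(\zeta-\mathbb E\zeta,0)$.
- **Independent rewards.** Each action receives an independent Bernoulli reward with mean $\mu_j(u)$.

*Information in one round.* Fix $j$ and condition on all words except $\omega=\omega^j$. The action sets through phase $j$ do not depend on $\omega$. Let $P_\omega$ be the law of the transcript through that phase. Define $P_\omega^b$ by keeping the action sets and subtracting $\epsilon_j/m$ from $p_i(b,\omega_b)$ for every $i\le j$. This law does not depend on $\omega_b$.

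Fix the probes in a round of phase $i\le j$. Let $K_b$ be the Kullback–Leibler divergence of that round's observation law under $P_\omega$ relative to its law under $P^b_\omega$. We claim that

$$\sum_{b=1}^mK_b\le\frac{2^k\epsilon_j^2}{m\,\epsilon_{i+1}}. \tag{4}$$

In both cases we bound the divergence by the $\chi^2$ divergence.

For independent rewards, all means lie in $[\epsilon_{i+1},1/2]$ and change by at most $\epsilon_j/m$. Thus $K_b\le2k(\epsilon_j/m)^2/\epsilon_{i+1}$, and (4) follows from $2k\le2^k$.

For latent rewards, the observation is a binary pattern of length at most $k$. Let $o_b$ be the pattern produced by the cell $(b,\omega_b)$, and let $n(o)=|\{b:o_b=o\}|$. Passing to $P_\omega^b$ moves mass $\epsilon_j/m$ from $o_b$ to the zero pattern. If $o_b=0$, then $K_b=0$. Otherwise, under $P_\omega^b$, the pattern $o_b$ has probability at least $n(o_b)\epsilon_{i+1}/m$ and the zero pattern has probability at least $1/2$. Hence

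$$K_b\le\frac{\epsilon_j^2}{m^2}\Big(\frac{m}{n(o_b)\,\epsilon_{i+1}}+2\Big).$$

The sum of $1/n(o_b)$ over positions with $o_b\ne0$ counts distinct nonzero patterns, so it is at most $2^k-1$. Since $2\le1/\epsilon_{i+1}$, this proves (4).

*Information through phase $j$.* The chain rule, (4) and $T_i\epsilon_i=\gamma m^2$ give

$$\frac1m\sum_b\mathrm{KL}(P_\omega\,\|\,P_\omega^b)\le2^kq\gamma\sum_{i\le j}\frac{\epsilon_j^2}{\epsilon_i^2}\le\frac2{q^2}.$$

By the inequalities of Pinsker and Jensen, Lemma A.1 applies.

*Regret.* Each probe in phase $j$ has expected reward at most

$$\epsilon_{j+1}+\frac{2\epsilon_j}{q}+\sum_{i>j}\epsilon_i\le\frac{5\epsilon_j}{q}.$$

Rewards are nonnegative, so their maximum is at most their sum. The learner therefore earns at most $5k\epsilon_j/q=\epsilon_j/2$ per round in expectation. The best mean is at least $\mu_j(\omega^j)\ge\epsilon_j$.

If round $t$ lies in phase $j\ge2$, then $t\ge T_{j-1}$ and so $\epsilon_j\ge\gamma m^2/(qt)$. In every phase, therefore, $\epsilon_j\ge\gamma m^2/(q(m^2+t))$. The regret averaged over the words is at least

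$$\frac{\gamma m^2}{2q}\sum_{t=1}^T\frac1{m^2+t}\ge\frac{\gamma m^2}{2q}\log\Big(1+\frac T{m^2+1}\Big)\ge c_kd^2\log(1+T/d^2).$$

Some choice of words attains this average.

For the i.i.d. statement, use the latent law of phase 1 throughout, and offer just one of its actions after round $m^2$. The later rounds contribute zero. The average regret is at least $\frac\gamma2\min\{T,m^2\}\ge c_k\min\{T,d^2\}$. ∎

## Appendix B. Analysis for Winner-Only Feedback

### B.1 Proof of Theorem 4.1

**Part 1.** *The instance.* Set $q=16$, $m=\lfloor(d-1)/16\rfloor\ge d/32$ and $\epsilon=m/(80\sqrt T)\le1/2$. Draw a uniform word $\omega$. The actions are $x(u)=(\varphi(u),1)/\sqrt2$. In each round, draw $W$ uniformly from the unit ball of $\mathbb R^{mq}$, and independently draw $(Z,\zeta)$ as follows.

- With probability $1-\epsilon$ the round is *ordinary*: $Z$ is uniform on $[1/8,7/8]$ and $\zeta=0$.
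- With probability $\epsilon/m$ for each $b$, the round is *marked by $b$*: $Z$ is uniform on $[3/8,1/2]$ and $\zeta=\frac{\sqrt m}{8}\mathbf 1_{b,\omega_b}$.

Let $\theta_t=\sqrt2\,(\zeta+\frac{\epsilon}{32}W,\;Z)$. Action $u$ receives $Z+\frac\epsilon{32}\langle\varphi(u),W\rangle$, plus $1/8$ if the round is marked by a position where $u$ agrees with $\omega$. Rewards lie in $[0,1]$, and ties have probability zero. The mean parameter $\sqrt2\,(\frac\epsilon8\varphi(\omega),\mathbb EZ)$ has norm at most one.

*Information.* Define $P_\omega^b$ by setting $\zeta=0$ on rounds marked by $b$. Fix a probe set, and consider densities of the pair (winner, reward). The winner does not depend on $Z$ once $\zeta$ and $W$ are given.

On an ordinary round, each probe wins with probability at least $1/2$, by the symmetry of $W$. Given $W$, the winning reward has density $4/3$ throughout $[1/4,3/4]$. Under either law, the observation density on that interval is therefore at least $(1-\epsilon)\cdot\frac23\ge\frac13$ for each possible winner.

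The two observation densities differ by $\frac\epsilon m(f_1-f_0)$, where $f_1$ and $f_0$ are the respective densities on a round marked by $b$. Both are bounded by $8$ and have rewards in $[1/4,3/4]$. Hence $\int(f_1-f_0)^2\le16$, and the $\chi^2$ divergence in one round is at most $48\epsilon^2/m^2$. The chain rule and Pinsker's inequality give

$$\mathrm{TV}(P_\omega,P_\omega^b)\le\sqrt{24T}\,\epsilon/m\le1/16.$$

*Regret.* By Lemma A.1, each probe has expected agreement at most $1/8$ with $\omega$. The learner's expected reward per round is at most

$$\mathbb EZ+\frac\epsilon{32}+2\cdot\frac\epsilon8\cdot\frac18=\mathbb EZ+\frac{\epsilon}{16}.$$

The best mean is $\mathbb EZ+\epsilon/8$. The average regret is thus at least $\epsilon T/16\ge d\sqrt T/40960$.

**Part 2.** *The instance.* Take $m=1$, $q=16$, $\epsilon=1/(32\pi\sqrt T)$ and a uniform $\omega\in[16]$. The actions are $(\varphi(a),1)/\sqrt2$ for $a\in[16]$. Let $\theta_t=\sqrt2(\eta_1,\dots,\eta_{16},Z)$ have independent coordinates, where

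- $Z$ has density $f(v)=4\cos^2(2\pi(v-\frac12))$ on $[1/4,3/4]$;
- $\eta_\omega$ is uniform on the two points $\{0,\epsilon\}$;
- every other $\eta_a$ is uniform on $[0,\epsilon/8]$.

Action $a$ receives $Z+\eta_a$. Assumption 1 holds, and ties have probability zero. Define the reference law by making $\eta_\omega$ uniform on $[0,\epsilon/8]$ as well.

*Information.* Under both laws, the winner is uniform on the probe set. Given the winner, the reward is $Z$ plus an independent shift in $[0,\epsilon]$.

The function $\sqrt f$ is Lipschitz on $\mathbb R$, and $\int((\sqrt f)')^2=4\pi^2$. Two translates $f_1,f_2$ of $f$ at distance at most $\epsilon$ therefore have Hellinger affinity

$$\int\sqrt{f_1f_2}=1-\tfrac12\big\|\sqrt{f_1}-\sqrt{f_2}\big\|_2^2\ge1-2\pi^2\epsilon^2.$$

Affinity is jointly concave, so the same bound holds for mixtures of translates, and hence for each round's observation laws. Integrating out the rounds from last to first shows that the transcripts have affinity at least $(1-2\pi^2\epsilon^2)^T\ge1-2\pi^2\epsilon^2T$. Laws with affinity $A$ have total variation distance at most $\sqrt{2(1-A)}$. Here that is at most $2\pi\epsilon\sqrt T=1/16$.

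*Regret.* By Lemma A.1, each round probes $\omega$ with probability at most $1/4$. The learner earns at most $\frac12+\frac\epsilon8+\frac14\cdot\frac\epsilon2$ per round in expectation, while the best mean is $\frac12+\frac\epsilon2$. The average regret is at least $\epsilon T/4=\sqrt T/(128\pi)$. ∎

### B.2 Proof of Theorem 4.2

Let $\chi_t$ and $\chi_t'$ indicate that round $t$ executes step 4 and step 3, respectively. Let $\sigma_t^2=\operatorname{Var}_t r_t(y_t)$ and $e_t=\|\hat\theta_t-\theta\|_{V_t}$. When $|\mathcal C_t|=1$, set $w_t=\sigma_t=0$.

**Total width.** Since $V_t\succeq I$, we have $w_t\le1$. By Lemma 3.1, each update multiplies the determinant by $1+w_t$ and raises $\operatorname{tr}V^{1/2}$ by at most $1/2$. As in Lemma 3.4,

$$\sum_{t\le T}\chi_tw_t\le\frac{2d}{\log2}\log\Big(1+\frac T{2d}\Big)\le\Gamma. \tag{5}$$

**Lemma B.1 (Valid radius).** With probability at least $1-2/T$, we have $e_t\le\beta_t$ for all $t\le T$.

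*Proof.* We use the hyperbolic cosine argument of Pinelis (1994). We also use Ville's inequality: a nonnegative supermartingale starting at $M$ ever exceeds $MT$ with probability at most $1/T$.

The function $\Psi(X)=\cosh(\lambda\|X\|_2)$ is smooth. Its Hessian has radial eigenvalue $\lambda^2\Psi(X)$ and tangential eigenvalues $\lambda\sinh(\lambda\|X\|_2)/\|X\|_2\le\lambda^2\Psi(X)$. Since $\lambda\le1/2$, moving a distance of at most one multiplies $\Psi$ by at most $2$. For a unit vector $v$ and a centred variable $\xi$ with $|\xi|\le1$, Taylor's theorem gives

$$\mathbb E\,\Psi(X+\xi v)\le\Psi(X)\,(1+\lambda^2\mathbb E\xi^2).$$

Together with part 1 of Lemma 3.1, this shows that $\cosh(\lambda e_t)\exp(-\lambda^2\sum_{i<t}\chi_i\sigma_i^2)$ is a supermartingale. It starts below $2$. With probability at least $1-1/T$, for all $t$,

$$e_t\le\lambda\sum_{i<t}\chi_i\sigma_i^2+\frac{\log(4T)}\lambda .$$

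On a solo round, $R_t^2$ lies in $[0,1]$ and has conditional mean at least $\sigma_t^2$. Since $\exp(-u)\le1-u/2$ on $[0,1]$, the process $\exp\big(\sum_{i<t}\chi_i(\sigma_i^2/2-R_i^2)\big)$ is also a supermartingale. With probability at least $1-1/T$, for all $t$,

$$\sum_{i<t}\chi_i\sigma_i^2\le2\sum_{i<t}\chi_iR_i^2+2\log T.$$

Combining the two bounds and using $2\lambda\le1/\lambda$ gives $e_t\le\beta_1+2\lambda\sum_{i<t}\chi_iR_i^2=\beta_t$. ∎

Define $F_t=\mathbb I\{e_t>\beta_t\}$, so that $\mathbb E\sum_{t\le T}F_t\le2$. Put $\Sigma=\mathbb E\sum_{t\le T}\chi_t\sigma_t^2$ and $B=\mathbb E\beta_{T+1}$. Both are finite.

**Regret in terms of the radius.** Suppose $F_t=0$. Then $x_t^\star\in\mathcal C_t$, so a round with $|\mathcal C_t|=1$ has zero conditional regret. Otherwise, every $x\in\mathcal C_t$ satisfies

$$
\begin{aligned}
\langle\theta,x\rangle&\ge\langle\hat\theta_t,x\rangle+\beta_t\|x\|_{V_t^{-1}}-2\beta_tw_t\\
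&\ge\langle\hat\theta_t,x_t^\star\rangle-\beta_t\|x_t^\star\|_{V_t^{-1}}-2\beta_tw_t\;\ge\;\langle\theta,x_t^\star\rangle-4\beta_tw_t .
\end{aligned}
$$

If $F_t=1$, every gap is at most one.

On a pair round, the expected reward exceeds the average of the two means by $\frac12\mathbb E_t|r_t(y_t)-r_t(x_t)|$. By Lemma 2.1 and Assumption 2, this excess is at least $(1-\rho)\sigma_t^2/2$.

The coin is fair, so $\chi_t'$ may be replaced by $\chi_t$ in the expectation of any product with a quantity determined before the toss. Using (5) and the monotonicity of $\beta_t$,

$$\mathrm{Reg}(T)\le2+8\,\mathbb E\sum_{t\le T}\chi_t\beta_tw_t-\frac{1-\rho}2\Sigma\le2+8\Gamma B-\frac{1-\rho}2\Sigma. \tag{6}$$

**Growth of the radius.** The projected prediction differs from $\langle\theta,y_t\rangle$ by at most $\min\{1,e_tw_t\}$. On a solo round, the conditional mean of $R_t^2$ is therefore at most $\sigma_t^2+\beta_tw_t+F_t$. By (5),

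$$B\le\beta_1+2\lambda(\Sigma+\Gamma B+2).$$

Since $2\lambda\Gamma\le1/2$, it follows that $B\le2\beta_1+4\lambda(\Sigma+2)$. Substitute this into (6). Because $32\lambda\Gamma=(1-\rho)/2$, the terms in $\Sigma$ cancel, leaving

$$\mathrm{Reg}(T)\le3+16\Gamma\beta_1=3+\frac{2048\,\Gamma^2\log(4T)}{1-\rho}.\qquad∎$$
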